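\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The upper tail of the largest singular value\\ of a product of real Gaussian matrices,\\ uniformly in the number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bW$ be a product of $m$ independent real $n\times n$ matrices whose entries are i.i.d.\ centred Gaussians of variance $1/n$. For fixed $m$, it is known that $s_1^2(\bW)$ tends almost surely to $u_m\coloneqq (m+1)^{m+1}/m^m$; see \cite{NN24}. We determine the entire upper tail of $s_1^2(\bW)$ up to an absolute constant factor. For all $m\ge1$, $n\ge2$ and $x>0$, the probability that $s_1^2(\bW)>x$ is comparable to $e^{-\mathcal I}/(1+\sqrt{\mathcal I})$, where $\mathcal I=\mathcal I_{m,n}(x)$ is an explicit integral. We then let $m=m_n$ grow, and show that $s_1^2(\bW)/u_{m_n}\to1$ almost surely if $\sum_n e^{-\varepsilon n/m_n}<\infty$ for every $\varepsilon>0$. When the products for different $n$ are independent, this condition is also necessary, and for $m_n=o(n/\log n)$ we find the exact almost sure size of the upward deviations.
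\end{abstract}

\section{Introduction}

The largest singular value of a random matrix is usually studied at one of two scales. Limit theorems in distribution describe its typical fluctuations, but give no rate for events of vanishing probability. Large deviation principles describe very rare events, but only to exponential order. Almost sure statements often depend on probabilities that lie between these scales. For a product of $m$ matrices of size $n$, the scales themselves change with the ratio $m/n$.

For fixed $m$, the squared singular values of a Gaussian product follow the Fuss--Catalan law on $[0,u_m]$ in the limit \cite{PZ11}. Nait Saada and Naderi \cite{NN24} adapted the moment method of Geman \cite{Gem80} to show that the largest one converges almost surely to $u_m$.\footnote{The moment formula used there was derived in \cite{AIK13} for complex entries. For real entries and fixed $m$, the conclusion also follows from \cite{Sch05}. Our proofs rely on none of these results.} For complex entries, its fluctuations were found in \cite{LWZ16} for fixed $m$ and in \cite{LWW23} for growing $m$, and the right tail of the limit at $m\asymp n$ was studied in \cite{BS21}. These works use a determinantal structure that real products lack. In the real case, Hanin and Paouris \cite{HP21} proved non-asymptotic concentration bounds with unspecified constants in the exponent, and Liu and Zou \cite{LZ26} recently obtained the Tracy--Widom limit for $m=o(n)$. Large deviation rates are available for one Wishart matrix \cite{MV09}, for products of two invariant matrices \cite{MP22}, and for a fixed polynomial in Gaussian matrices \cite{GHR26}. We claim no novelty for the exponential order of the tail at fixed $m$.

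We prove one two-sided estimate for the upper tail that holds for every $m\ge1$, every $n\ge2$ and every level. It has the exact exponent and, up to an absolute constant, the exact prefactor. It therefore covers the Tracy--Widom window, moderate and large deviations, and products with $m$ comparable to or much larger than $n$. To our knowledge, no such estimate was available even for $m=2$. It does not identify limit laws, so it complements \cite{LZ26}. We use it to find how fast $m$ may grow in the theorem of \cite{NN24}, and to prove a law of fractional logarithm. Laws of that type were found for nested minors of a single matrix in \cite{PZ17,BCE25}.

The proof starts from the probability that an odd number of singular values exceed a given level. This is the expected Euler characteristic method, known for single matrices; see \cite{Kur23} and its references. Royen's Gaussian correlation inequality \cite{Roy14} shows that this probability is comparable to the tail. Its density splits, within a factor of four, into an average characteristic polynomial and a function of independent gamma variables, and we estimate the two separately.

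\section{Theorems and Their Proofs}

Throughout, $\bW=\bW_1\cdots\bW_m$, where $\bW_1,\dots,\bW_m\in\mathbb R^{n\times n}$ are independent and have i.i.d.\ centred Gaussian entries of variance $1/n$. With $\psi=\Gamma'/\Gamma$ and $[a]_+=\max(a,0)$, define
\begin{align*}
\mathcal I_{m,n}(x)&\coloneqq\int_0^\infty\Big[\log x+m\log\tfrac n2+\psi\big(\tfrac12+t\big)-(m+1)\psi\big(\tfrac n2+t\big)\Big]_+dt,\\
\mathcal J_m(x)&\coloneqq\frac12\int_0^\infty\Big[\log\frac{xt}{(1+t)^{m+1}}\Big]_+dt.
\end{align*}

\begin{theorem}\label{tail}
There is an absolute constant $C$ such that, for all $m\ge1$, $n\ge2$ and $x>0$,
\[
\frac1C\,\frac{e^{-\mathcal I_{m,n}(x)}}{1+\sqrt{\mathcal I_{m,n}(x)}}
\le\P\big(s_1^2(\bW)>x\big)\le
C\,\frac{e^{-\mathcal I_{m,n}(x)}}{1+\sqrt{\mathcal I_{m,n}(x)}}.
\]
If $m\le6n$, the same holds with $(n-1)\mathcal J_m\big((\frac n{n-1})^mx\big)$ in place of $\mathcal I_{m,n}(x)$.
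\end{theorem}

The function $\mathcal J_m$ vanishes exactly on $(0,u_m]$. For fixed $m$ and $x>u_m$, the probability is thus of order $n^{-1/2}e^{-n\mathcal J_m(x)}$.

\begin{theorem}\label{as}
Let $m=m_n$, and let the products $\bW=\bW^{(n)}$ be defined on one probability space, with any joint law.
\begin{enumerate}
\item[(i)] We have $s_1^2(\bW)/u_m\to1$ almost surely if
\begin{equation}\label{cond}
\sum_ne^{-\varepsilon n/m_n}<\infty\quad\text{for every }\varepsilon>0.
\end{equation}
If the $\bW^{(n)}$ are independent, then \eqref{cond} is also necessary.
\item[(ii)] If $m_n=o(n/\log n)$, then almost surely
\[
\varlimsup_{n\to\infty}\frac{(2(m+1))^{1/3}}{m}\Big(\frac{2n}{3\log n}\Big)^{2/3}\Big(\frac{s_1^2(\bW)}{u_m}-1\Big)\le1,
\]
with equality if the $\bW^{(n)}$ are independent.
\end{enumerate}
\end{theorem}

Condition \eqref{cond} holds whenever $m_n=o(n/\log n)$. Constant $m$ gives the theorem of \cite{NN24}.

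\begin{proof}[Proof of Theorem~\ref{tail}]
We rescale first. Let $\bG_1,\dots,\bG_m$ be independent Gaussian matrices with entries of variance $1/2$. Put $\bX=\bG_m\cdots\bG_1$, and let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $\bY=\bX^\top\bX$. Then $\lambda_1$ has the law of $(n/2)^ms_1^2(\bW)$. Set $d=n-1$, $p=d/2$, $T(y)=\P(\lambda_1>e^y)$ and
\[
M(t)=\frac{\Gamma(\frac n2+t)^{m+1}\,\Gamma(\frac12)}{\Gamma(\frac n2)^{m+1}\,\Gamma(\frac12+t)},\qquad
\Phi=(\log M)',\qquad I(y)=\int_0^\infty[y-\Phi(t)]_+dt.
\]
We have to show\footnote{The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. Constants in $O(\cdot)$ are absolute too, and gamma variables have unit scale.} that $T\asymp e^{-I}/(1+\sqrt I)$.

\medskip\noindent\textit{Step 1: an exact formula.}
Rotate the first column of $\bG_1$ onto the first axis, absorb this rotation into $\bG_2$, and continue. This leaves $\bY$ unchanged, so we may assume that
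\[
\bG_i=\begin{pmatrix}\sqrt{\gamma_i}&b_i^\top\\0&\bG_i'\end{pmatrix}.
\]
Here $\gamma_i\sim\mathrm{Gamma}(n/2)$, the entries of $b_i$ and $\bG_i'$ are centred Gaussians of variance $1/2$, and all these variables are independent. Write $\bX_i'=\bG_i'\cdots\bG_1'$, $\bX_0'=\bI$, $\bY'=\bX_m'^\top\bX_m'$ and $\lambda=\gamma_1\cdots\gamma_m$. Then
\[
\bY=\begin{pmatrix}\lambda&\lambda\beta^\top\\\lambda\beta&\lambda\beta\beta^\top+\bY'\end{pmatrix},\qquad
\beta=\sum_{i=1}^m\frac{\bX_{i-1}'^\top b_i}{\sqrt{\gamma_1\cdots\gamma_i}}.
\]
Given the $\gamma_i$ and $\bG_i'$, the vector $\beta$ is centred Gaussian with covariance $\Sigma/2$, where
\[
\Sigma=\sum_{i=1}^m\frac{\bX_{i-1}'^\top\bX_{i-1}'}{\gamma_1\cdots\gamma_i}\succeq\gamma_1^{-1}\bI.
\]

The density $\varrho$ of $\bY$ is invariant under orthogonal conjugation. It is a mixture of Wishart densities proportional to $\det(\mathbf A\bY)^{n/2}e^{-\operatorname{tr}\mathbf A\bY}\det\bY^{-(n+1)/2}$. These are locally bounded uniformly in $\mathbf A$, so $\varrho$ is continuous on positive definite matrices. The map $(\lambda,\beta,\bY')\mapsto\bY$ has Jacobian $\lambda^d$.

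For continuous compactly supported $H$, we can compute the density of the measure $\E[H(\lambda,\bY');\beta\in\cdot\,]$ either from $\varrho$ or from the conditional law of $\beta$. Both versions are continuous, the second by dominated convergence. Comparing them at $\beta=0$ gives
\[
\iint H(\lambda,\bY')\,\lambda^d\varrho(\lambda\oplus\bY')\,d\lambda\,d\bY'=\pi^{-p}\,\E\big[H(\lambda,\bY')\det\Sigma^{-1/2}\big].
\]
A symmetric matrix with a marked eigenvalue is parametrised by that eigenvalue $\lambda$, its eigenline, and the restriction $\bY'$ to the orthogonal complement. The Jacobian is $|\det(\lambda\bI-\bY')|$, and the space of lines has volume $\pi^{n/2}/\Gamma(n/2)$. Hence, with $c_n=\sqrt\pi/\Gamma(n/2)$, every bounded measurable $H$ satisfies
\begin{equation}\label{rice}
\E\sum_jH\big(\lambda_j,\{\lambda_i\}_{i\ne j}\big)=c_n\E\Big[H(\lambda,\operatorname{spec}\bY')\,\frac{|\det(\bI-\bY'/\lambda)|}{\det\Sigma^{1/2}}\Big].
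\end{equation}

\medskip\noindent\textit{Step 2: reduction to an odd count.}
Let $R(y)$ be the probability that an odd number of the $\lambda_j$ exceed $e^y$. By \eqref{rice},
\begin{equation}\label{odd}
R(y)=\E\sum_j(-1)^{j-1}1_{\{\lambda_j>e^y\}}=c_n\E\Big[1_{\{\lambda>e^y\}}\frac{\det(\bI-\bY'/\lambda)}{\det\Sigma^{1/2}}\Big].
\end{equation}
We claim that
\begin{equation}\label{sandwich}
T(1-T)\le R\le T.
\end{equation}
Only the first inequality needs proof.

Royen's theorem \cite{Roy14} says that symmetric convex sets are positively correlated under any centred Gaussian measure. By integrating over level sets, so are even log-concave functions. This extends to two functions of $(\bG_1',\dots,\bG_m')$ that are even and log-concave in each matrix separately. To see this, replace the arguments of the second function by independent copies, one at a time, and condition on all other matrices at each replacement.

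Fix the $\gamma_i$ and $v\in\mathbb R^d$. The two functions
\[
1_{\{\|\bY'\|\le e^y\}}\qquad\text{and}\qquad 1_{\{\|\bY'\|<\lambda\}}\det(\bI-\bY'/\lambda)\,e^{-\pi v^\top\Sigma v}
\]
are of this kind. Indeed, $v^\top\Sigma v$ is even and convex in each $\bG_i'$. Also $\det(\bI-\mathbf A^\top\mathbf A)=\det\big(\begin{smallmatrix}\bI&\mathbf A\\\mathbf A^\top&\bI\end{smallmatrix}\big)$, and the determinant is log-concave on positive definite matrices. Integrate the correlation inequality using $\int e^{-\pi v^\top\Sigma v}dv=\det\Sigma^{-1/2}$, and apply \eqref{rice} to both sides. The result is
\[
\P(\lambda_1>e^y\ge\lambda_2)\ge T(y)\,\P(\|\bY'\|\le e^y).
\]
Since $\bX_m'$ is a submatrix of $\bX$, we have $\|\bY'\|\le\lambda_1$. This proves \eqref{sandwich}.

\medskip\noindent\textit{Step 3: separating the two determinants.}
Put $\xi=2^me^y$ and $a^{\underline r}=a(a-1)\cdots(a-r+1)$. For $\ba=(a_0,\dots,a_m)\in\{0,\dots,d\}^{m+1}$, let
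\[
Q_\ba(y)=\sum_{r\ge0}\frac{(-1)^r}{r!\,\xi^r}\prod_{i=0}^ma_i^{\underline r}.
\]
Write $\one=(1,\dots,1)$, $\bd=d\one$ and $Q=Q_\bd$. We claim that
\begin{equation}\label{pos}
\text{all }Q_\ba>0\quad\text{and}\quad Q_{\bd-\one}\le4Q\qquad\text{if }\ \xi\ge d^m\min(u_m,3d).
\end{equation}
If $\xi\ge3d^{m+1}$, this follows from $|Q_\ba-1|\le e^{1/3}-1<\frac12$.

If $\xi\ge u_md^m$, we use the induction familiar from the Lov\'asz local lemma; see \cite{SS05}. We show that $0<Q_{\ba-\be_i}\le(1+\frac1m)Q_\ba$ whenever $a_i\ge1$, where $\be_i$ is a coordinate vector. If $\ba$ has a zero coordinate, both polynomials equal $1$. Otherwise, comparing coefficients and using the induction hypothesis $m$ times,
\[
Q_\ba=Q_{\ba-\be_i}-\frac{\prod_{l\ne i}a_l}{\xi}\,Q_{\ba-\one}\ge\Big(1-\frac{(1+1/m)^m}{u_m}\Big)Q_{\ba-\be_i}=\frac m{m+1}Q_{\ba-\be_i}.
\]
As $(1+1/m)^{m+1}\le4$, this proves \eqref{pos}.

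Next, $\det\Sigma^{-1/2}$ is the average of $(v^\top\Sigma v)^{-p}$ over unit vectors $v$. Rotating $\bG_1'$ on the right conjugates both $\Sigma$ and $\bY'$. We may therefore replace $\det\Sigma^{-1/2}$ by $S^{-p}$ in \eqref{odd}, where $S=\Sigma_{11}$. As in Step~1, we may also take the first column of $\bG_i'$ to be $(\sqrt{\gamma_i'},0,\dots,0)^\top$, with $\gamma_i'\sim\mathrm{Gamma}(p)$. Then
\[
S=S_m=\sum_{i=1}^m\frac{\gamma_1'\cdots\gamma_{i-1}'}{\gamma_1\cdots\gamma_i}.
\]

The $r$-th elementary symmetric function of $\bY'$ is the sum of the squared $r\times r$ minors of $\bX_m'$. Expand these by the Cauchy--Binet formula over chains of $r$-sets $A_0,\dots,A_m$, and condition on $\gamma'$. Cross terms have mean zero, because the sign of any row or column other than the first may be reversed. The minor of $\bG_i'$ with rows $A_i$ and columns $A_{i-1}$ has second moment
\[
\begin{cases}
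r!\,2^{-r}&\text{if }1\notin A_{i-1},\\
\gamma_i'\,(r-1)!\,2^{1-r}&\text{if }1\in A_{i-1}\cap A_i,\\
0&\text{otherwise.}
\end{cases}
\]
Sorting the chains by the first $j$ with $1\in A_j$, if there is one, we obtain
\[
\E\big[\det(\bI-e^{-y}\bY')\,\big|\,\gamma'\big]=Q_{\bd-\one}-\frac1\xi\sum_{j=0}^m(d-1)^j\,Q_{\ba(j)}\prod_{i>j}2\gamma_i'.
\]
Here $\ba(j)$ has $j$ coordinates equal to $d-2$ and the rest equal to $d-1$. If $d=1$, only the term $j=0$ occurs. The same expansion without conditioning shows that the mean is $Q$.

In the range \eqref{pos}, this conditional expectation is at most $4Q$, and it is nonincreasing in each $\gamma_i'$. The function $S^{-p}$ is also nonincreasing in each $\gamma_i'$. By Harris's inequality, the two are positively correlated given the $\gamma_i$. Let $q$ be the density of the measure $c_n\E[S^{-p};\log\lambda\in\cdot\,]$. Then \eqref{odd} gives $\int_y^\infty qQ\le R(y)\le4\int_y^\infty qQ$. With \eqref{sandwich}, this yields
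\begin{equation}\label{main}
\int_y^\infty qQ\le T(y)\le16\int_y^\infty qQ\qquad\text{if }\ 2^me^y\ge d^m\min(u_m,3d).
\end{equation}
When $T(y)>\frac12$, the upper bound comes from applying \eqref{sandwich} at the point $y'>y$ with $T(y')=\frac12$.

\medskip\noindent\textit{Step 4: the Laplace transform of $q$.}
Let $\hat q(k)=\int e^{ky}q(y)\,dy$ for $k\ge0$, and put $\kappa=k+\frac12$. Define a positive measure $\mathcal M$ on $\mathbb C$ as follows. It has an atom of mass $\kappa-2b$ at each integer $0\le b<\kappa/2$. On the half-line $\kappa/2+i\nu$, $\nu>0$, it has density
\begin{equation}\label{weight}
\frac{2\nu\sinh2\pi\nu}{\cosh2\pi\nu-\cos\pi\kappa}\in[2\nu\tanh\pi\nu,\ 2\nu\coth\pi\nu].
\end{equation}
With $B(s)=\Gamma(p+s)^{m+1}/\Gamma(1+s)$, we claim\footnote{The link between Barnes' lemmas and gamma variables is developed in \cite{Duf10}. Similar identities between multiple integrals and well-poised series appear in \cite{Zud03}.} that
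\begin{equation}\label{laplace}
\hat q(k)=\frac{\sqrt\pi}{(\Gamma(p)\Gamma(n/2))^{m+1}}\int B(s)B(\kappa-s)\,d\mathcal M(s).
\end{equation}
The integrand is positive, and the atom at $0$ contributes exactly $M(k)$.

Write $g_\alpha(s)=\Gamma(\alpha+s)\Gamma(\alpha+\kappa-s)$. We use two classical identities, valid for $\Re\alpha>0$:
\begin{gather}
\int\frac{g_\alpha g_p}{g_1}\,d\mathcal M=\Gamma(\alpha)\Gamma(p)\Gamma(\alpha+p+\kappa),\label{hahn}\\
g_\alpha(s)g_p(s)=\frac{\Gamma(\alpha+p+\kappa)}{2\pi i}\int\Gamma(\alpha-z)\Gamma(p-z)\,g_z(s)\,dz.\label{barnes}
\end{gather}
The first is the total mass of the continuous dual Hahn measure with parameters $-\frac\kappa2$, $\alpha+\frac\kappa2$, $p+\frac\kappa2$ (\cite{Wil80}, \cite[Section~9.3]{KLS10}), rewritten by the reflection formula and continued analytically in $\alpha$. The second is Barnes' first lemma \cite{Bar08}. In it, $0\le\Re s\le\kappa$, and the contour is a vertical line with $0<\Re z<\min(\Re\alpha,p)$.

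Let $\E_\kappa$ denote expectation when the $\gamma_i$ have shape $p+\kappa=n/2+k$, and set
\[
Z_m(\alpha)=\Gamma(\alpha)\Gamma(p)^m\Gamma(p+\kappa)^m\,\E_\kappa S_m^{-\alpha}.
\]
Then $Z_1(\alpha)$ is the right side of \eqref{hahn}. For $m\ge2$ we have $S_m=\gamma_1^{-1}(1+\gamma_1'\tilde S_{m-1})$, where $\tilde S_{m-1}$ is a copy of $S_{m-1}$ independent of $\gamma_1,\gamma_1'$. The formula $\Gamma(\alpha)(1+u)^{-\alpha}=\frac1{2\pi i}\int\Gamma(z)\Gamma(\alpha-z)u^{-z}dz$ gives
\[
Z_m(\alpha)=\frac{\Gamma(\alpha+p+\kappa)}{2\pi i}\int\Gamma(\alpha-z)\Gamma(p-z)\,Z_{m-1}(z)\,dz.
\]
By \eqref{barnes} and induction, $Z_m(\alpha)=\int g_\alpha g_p^mg_1^{-1}d\mathcal M$. Fubini's theorem applies because, up to polynomial factors, $g_p^{m-1}/g_1$ is bounded and $|g_z(\kappa/2+i\nu)|\le e^{-\pi\max(\nu,|\Im z|)}$. Finally,
\[
\hat q(k)=c_n\Big(\frac{\Gamma(p+\kappa)}{\Gamma(n/2)}\Big)^m\E_\kappa S^{-p},
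\]
so the choice $\alpha=p$ proves \eqref{laplace}.

\medskip\noindent\textit{Step 5: recovering $q$ from $\hat q$.}
Let $k\ge0$, $\sigma=\sqrt{m/(n+k)}$ and $A>0$. We claim that
\begin{equation}\label{invert}
\hat q(k+j/\sigma)\,e^{-(k+j/\sigma)y}\asymp A\ \text{ for }j=0,1,2\quad\Longrightarrow\quad q(y)\asymp A/\sigma.
\end{equation}
Tilt the law of $(\gamma,\gamma')$ by $\lambda^kS^{-p}$, and let $U=(\log\lambda-y)/\sigma$. The hypothesis gives $\E e^U\asymp\E e^{2U}\asymp1$. By the Paley--Zygmund and Markov inequalities, $\P(|U|\le C)\ge c$.

The tilt is a homogeneous function of degree $mk+p$. So $V=\sum_i(\gamma_i+\gamma_i')$ is independent of $(\gamma,\gamma')/V$, and it is a gamma variable of shape
\[
a=m(n/2+k+p)+p\asymp m^2/\sigma^2.
\]
Hence $U=U_1+U_2$, where $U_1=(m/\sigma)\log(V/a)$ and $U_2$ is independent of $U_1$. By Stirling's formula, the density of $\sqrt a\log(V/a)$ at $u$ is comparable to $\exp\{-a(e^{u/\sqrt a}-1-u/\sqrt a)\}$. Thus, uniformly in the parameters, $U_1$ is tight, and its density is bounded above everywhere and bounded below on compact sets. Tightness gives $\P(|U_2|\le C)\ge c$. It follows that the density of $U$ is continuous and is comparable to $1$ at the origin. That value is $\sigma e^{ky}q(y)/\hat q(k)$, which proves \eqref{invert}.

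\medskip\noindent\textit{Step 6: the case $m>6n$.}
For $s\ge\frac12$ we have $1/s\le\psi'(s)\le3/s$. Therefore, for $t,s\ge0$,
\[
\Phi'(t)\asymp\frac m{n+t},\qquad(\log B)''(s)\ge\frac{3n}{p+s}.
\]
Since $p+\kappa\le n\kappa$, every real $b\in[0,\kappa/2]$ satisfies
\[
\log\frac{B(0)B(\kappa)}{B(b)B(\kappa-b)}=\int_0^b\!\!\int_0^{\kappa-b}(\log B)''(u+v)\,du\,dv\ge b.
\]
The atoms in \eqref{laplace} thus contribute $\asymp M(k)$.

For the continuous part, put $s=\kappa/2\ge\frac14$ and $D(a)=\int_a^\infty\log(1+\nu^2/u^2)\,du$. Concavity of the logarithm gives $D(p+s)\ge D(2ns)\ge D(s)/(2n)$. From the product formula
\begin{equation}\label{product}
\Big|\frac{\Gamma(a)}{\Gamma(a+i\nu)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{\nu^2}{(a+l)^2}\Big)
\end{equation}
we get $|B(s+i\nu)/B(s)|^2\le e^{D(s)-(m+1)D(p+s)}\le e^{-2D(s)}$. This is at most $1$, and at most $e^{-c\nu}$ when $\nu\ge s$. The continuous part of the integral is therefore at most $C\kappa^2e^{-\kappa/2}B(0)B(\kappa)$. We conclude that $\hat q(k)\asymp M(k)$ for all $k\ge0$.

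Given $y>\Phi(0)$, choose $k$ with $\Phi(k)=y$. Then $M(k)e^{-ky}=e^{-I(y)}$, and $0\le\Phi'\le C\sigma^2$ on $[k,\infty)$. So \eqref{invert} gives $q\asymp e^{-I}/\sigma$. Moreover, $I'=k$ and $I=\int_0^kt\Phi'(t)\,dt\asymp k^2\sigma^2$. Since $\psi(n/2)>\log p$ and $-\psi(\frac12)>\log6$, we have $\xi\ge3d^{m+1}$, and hence $Q\asymp1$. Therefore $qQ\asymp I'I^{-1/2}e^{-I}$, and \eqref{main} gives
\begin{equation}\label{finish}
T\asymp\int_I^\infty v^{-1/2}e^{-v}\,dv\asymp\frac{e^{-I}}{1+\sqrt I}.
\end{equation}
For $y\le\Phi(0)$ we have $I=0$, and $T\asymp1$ by monotonicity.

\medskip\noindent\textit{Step 7: the saddle points when $m\le6n$.}
From now on $m\le6n$, so $m\le24p$. For $\Re t\ge0$, set
\[
\varphi(t)=(m+1)\log(p+t)-\log t,\qquad f(t)=\int_0^t\varphi,\qquad h(t)=ty-f(t).
\]
Stirling's formula gives $|M(t)|\asymp e^{\Re f(t)}$. Since $\psi(z+\frac12)=\log z+O(z^{-2})$ for $z\ge\frac12$, we also have $\int_0^\infty|\Phi-\varphi|\le C$. Hence $I$ differs by $O(1)$ from
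\[
I_0(y)\coloneqq\int_0^\infty[y-\varphi(t)]_+dt=(n-1)\,\mathcal J_m(e^y/p^m).
\]
Both assertions of the theorem will follow from $T\asymp e^{-I_0}/(1+\sqrt{I_0})$.

We have $\varphi'(t)=\frac m{p+t}(1-t_*/t)$ with $t_*=p/m$. The minimum of $\varphi$ on $(0,\infty)$ is $y_*=\log(p^mu_m)$, so \eqref{main} applies for $y\ge y_*$. For $y>y_*$, let $t_-<t_*<t_+$ be the two solutions of $\varphi(t)=y$, and put
\[
\ell=t_-+t_+,\qquad k=\ell+\tfrac12,\qquad\sigma^2=\frac m{n+k}\asymp\frac m{p+t_+},\qquad\delta=\frac{p-mt_-}{p+t_-}.
\]
Define $\eta>0$ by $e^{2\eta}=(p+t_+)/(p+t_-)$. Then $t_+/t_-=e^{2(m+1)\eta}$, and solving for $t_\pm$ gives\footnote{This is the hyperbolic form of the trigonometric parametrisation of the Fuss--Catalan law, used in \cite{Neu14} to study $Q$ for fixed $m$.}
\begin{gather*}
\frac{t_*}{t_\pm}=\frac1m\sum_{j=1}^me^{\mp2j\eta},\qquad
\ell=\frac{2p\sinh\eta\,\cosh((m+1)\eta)}{\sinh m\eta},\\
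e^y=\frac{p^m\sinh^{m+1}((m+1)\eta)}{\sinh\eta\,\sinh^m(m\eta)}.
\end{gather*}
We need three consequences of these formulas.

First, $1-t_-/t_*\ge1-e^{-m\eta}$ and $1-t_*/t_+\ge\frac12(1-e^{-m\eta})$. Both left sides are at most $1-t_-/t_+$, so
\[
\delta\asymp1-t_*/t_+\asymp1-t_-/t_+\asymp\min(m\eta,1).
\]

Second, integration by parts gives
\[
\int_{t_*}^{t_+}(t-t_*)\varphi'(t)\,dt\le I_0\le\int_{t_*}^{t_+}(t-t_-)\varphi'(t)\,dt.
\]
The left side is at least $m(t_+-t_*)^3/(3t_+(p+t_+))$. The integrand on the right is increasing, so the right side is at most $(t_+-t_-)^2\varphi'(t_+)$. Thus
\begin{equation}\label{size}
I_0\asymp t_+^2\sigma^2\delta^3,\qquad I_0\le24t_+^2,\qquad I_0'=t_+-t_-\asymp t_+\delta.
\end{equation}

Third, let $u=m\eta$ and $L(u)=\coth u-1/u$. The function $L$ is concave on $[0,\infty)$, with $L(0)=0$ and $\tanh u-L(u)\asymp\tanh u/(1+u)$. Differentiating, we find
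\begin{align*}
\frac{dy}{d\eta}&=(m+1)^2L((m+1)\eta)-m^2L(u)-L(\eta)\le7m\tanh u,\\
\frac{d\log\ell}{d\eta}&=L(\eta)+(m+1)\tanh((m+1)\eta)-mL(u)\ge c\Big(1+\frac m{1+u}\Big)\tanh u.
\end{align*}
Also $\ell\ge2p\eta\coth u\ge p(1+u)/m$. Hence $\ell$ increases to infinity with $y$, and
\begin{equation}\label{slope}
0<dy/d\ell\le C\sigma^2.
\end{equation}

In the remaining two steps we assume $I_0(y)\ge K$, where $K\ge24$ is a large absolute constant. The constants used to choose $K$ do not depend on it. Those in the case $t_-\le K$ may. By \eqref{size}, $\ell\ge1$. If $m\eta\ge1$, then $\delta\ge c$. If $m\eta\le1$, then $t_\pm\asymp p/m$ and $I_0\asymp t_-\delta^3$. In both cases,
\begin{equation}\label{large}
\max(t_-,K)\,\delta^3\ge cK.
\end{equation}

\medskip\noindent\textit{Step 8: the estimate of $q$.}
In \eqref{laplace}, write $s=t+\frac12$ and $\kappa-s=t'+\frac12$, so that $t+t'=\ell$. Remove the atom at $s=0$, and let $\mu$ be the image of the rest of $\mathcal M$ under $v=tt'$. This measure lives on $[\ell/4,\infty)$.

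The first $j$ atoms of $\mu$ have total mass $j(\ell-j)$, and the $j$-th lies at $(j-\frac12)(\ell-j+\frac12)$. On the continuous part $v=\ell^2/4+\nu^2$, and the density \eqref{weight} differs from $2\nu$ by $O(1)$ in $L^1$. Consequently,
\begin{equation}\label{flat}
\mu(J)=|J|+O(\ell)\quad\text{for every bounded interval }J\subset(0,\infty).
\end{equation}
Put $E(v)=f(t)+f(t')$, $v_0=t_-t_+\asymp\ell t_-$ and $E_0=E(v_0)$. We have $(\Gamma(n/2)/\Gamma(p))^{m+1}\asymp p^{(m+1)/2}\asymp\sqrt{t_-}\,e^{y/2}$. Expressing $B$ through $M$ therefore turns \eqref{laplace} into
\begin{equation}\label{split}
\hat q(k)\asymp e^{f(k)}+\sqrt{t_-}\,e^{y/2}\int e^{E(v)}\frac{d\mu(v)}v.
\end{equation}

For the first term, note that $0\le\varphi-y\le(t_-+\frac12)m/p\le C$ on $[t_+,k]$. On $(0,t_-)$ we have $0\le\varphi(t)-y\le\log(t_-/t)$. These give
\begin{equation}\label{first}
f(k)=E_0+y/2+h(t_-)+O(1),\qquad-t_-\le h(t_-)\le0.
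\end{equation}

For the second term, put $\omega(\alpha)=\ell\alpha+\alpha^2$ and $\Omega=\omega(p)\ge\max(v_0,\ell/2)$. As $(t+\alpha)(t'+\alpha)=v+\omega$, we have for all $v>0$
\[
E'(v)=\frac{\varphi(t)-\varphi(t')}{t'-t}=\int_0^p\frac{d\alpha}{v+\omega}-m\int_p^\infty\frac{d\alpha}{v+\omega}.
\]
The function $F(v)=(v+\Omega)E'(v)$ vanishes at $v_0$. It is decreasing, because
\[
-F'(v)=\int_0^p\frac{\Omega-\omega}{(v+\omega)^2}\,d\alpha+m\int_p^\infty\frac{\omega-\Omega}{(v+\omega)^2}\,d\alpha.
\]

Suppose $v\in[v_0/2,2v_0]$. The range $\alpha\le t_-/2$ of the first integral contributes at least $c\Omega t_-/v_0^2$, and the whole first integral is at most $\Omega/(\ell v)$. Since $E'(v_0)=0$, the second term is at most
\[
2m\int_p^\infty\frac{d\alpha}{v_0+\omega}=2\int_0^p\frac{d\alpha}{v_0+\omega}\le\frac{2p}{v_0}\le\frac{2\Omega}{\ell v_0}.
\]
So $-F'\asymp\Omega/(\ell v_0)$ on this interval. In particular, $F\le-c\Omega/\ell$ on $[2v_0,\infty)$. It follows that $E$ increases up to $v_0$, decreases afterwards, and satisfies
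\begin{align*}
E_0-E(v)&\asymp t_-(v/v_0-1)^2&&\text{for }v_0/2\le v\le2v_0,\\
vE'(v)&\le-c&&\text{for }v\ge2\max(v_0,\ell).
\end{align*}

Now cut $[\ell/4,\infty)$ into intervals of length $\ell$, and estimate $\int e^{E-E_0}d\mu/v$ by \eqref{flat}. If $t_-\le K$, this integral is bounded, and \eqref{first} shows that the first term of \eqref{split} is $\asymp e^{E_0+y/2}$.

If $t_->K$, the interval $[v_0/2,2v_0]$ contributes $O(t_-^{-1/2})$, and its complement contributes $O(e^{-ct_-}\log t_-)$. The interval $|v/v_0-1|\le t_-^{-1/2}$ has length at least $\ell\sqrt K$. For large $K$ its mass is comparable to its length, so it contributes at least $ct_-^{-1/2}$. By \eqref{first}, the first term of \eqref{split} is $O(e^{E_0+y/2})$. In both cases, then,
\[
\hat q(\ell+\tfrac12)\asymp e^{E_0+y/2}.
\]

This estimate also holds at every higher level. Increase $\ell$ by $j/\sigma$, where $j=1,2$. By \eqref{slope}, the level $y$ increases by $O(\sigma)$, and $\sigma\le\sqrt6$. Since $dE_0/d\ell=y$, the value $E_0$ increases by $jy/\sigma+O(1)$. So \eqref{invert} applies with $A=e^{E_0-\ell y}$, and gives
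\begin{equation}\label{qest}
q(y)\asymp\sigma^{-1}e^{-h(t_-)-h(t_+)}.
\end{equation}

\medskip\noindent\textit{Step 9: the estimate of $Q$.}
Write $\tau=t_-$. We show that
\begin{equation}\label{Qest}
Q(y)\asymp\delta^{-1/2}e^{2h(\tau)}.
\end{equation}
We have $Q'=d^{m+1}\xi^{-1}Q_{\bd-\one}$, $Q(\infty)=1$ and $d^{m+1}/\xi\le2\tau$. So \eqref{pos} gives $e^{-8\tau}\le Q\le1$. Together with \eqref{large} and \eqref{first}, this proves \eqref{Qest} when $\tau\le K$.

Let $\tau>K$. Then $\tau\delta\ge\tau\delta^3\ge cK$ and $m/p\le1/K$. By the residue theorem,
\[
Q=\frac1{2\pi i}\oint\mathcal F(z)\,dz,\qquad\mathcal F(z)=\Gamma(z)\,\xi^z\Big(\frac{\Gamma(n)}{\Gamma(n+z)}\Big)^{m+1}.
\]
We take the contour formed by the right half of the circle $|z|=2\tau$, two horizontal segments on $\Im z=\pm2\tau$, and a vertical segment on $\Re z=-d-\frac12$. For $\Re t\ge0$ and $|t|\ge\tau$, Stirling's formula gives
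\begin{equation}\label{stirling}
\mathcal F(2t)=\sqrt{\pi/t}\,(1+t/p)^{-(m+1)/2}\,e^{2h(t)}\big(1+O(1/K)\big).
\end{equation}

On the arc $t=\tau e^{i\theta}$, $0\le\theta\le\pi/2$, we have $h'(t)=i\theta+(m+1)\log\frac{p+\tau}{p+t}$. Thus $\Re h'\ge0$. Since $\tau\le p$,
\[
\frac d{d\theta}\arg(p+t)=\frac12-\frac{p^2-\tau^2}{2|p+t|^2}\le\frac\tau{p+\tau},
\]
which gives $\Im h'\ge\delta\theta$. Therefore $\frac d{d\theta}\Re h=-\Im(th')\le-\tau\delta\theta\cos\theta$. Integrating this, and separately applying Taylor's theorem, we get for $|\theta|\le\pi/2$
\[
\Re h(t)-h(\tau)\le-c\tau\delta\theta^2,\qquad h(t)-h(\tau)=-\tfrac12\tau\delta\theta^2+O(\tau|\theta|^3).
\]
Substitute $\theta=u/\sqrt{\tau\delta}$. By dominated convergence, the half circle contributes
\[
(1+\tau/p)^{-(m+1)/2}\,\delta^{-1/2}e^{2h(\tau)}\,(1+o(1)),
\]
where $o(1)$ tends to zero as $K\to\infty$, uniformly in $m,n,y$. The first factor lies in $[\frac12,1]$.

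On the line $\Im z=2\tau$, formula \eqref{stirling} gives $|\mathcal F(z)|\le C|\mathcal F(2i\tau)|$ for $0\le\Re z\le1$. For $-d\le\Re z\le1$, we use $\xi=(d+2\tau)^{m+1}/(2\tau)$ and $|d+z|\le d+2\tau$ to get
\[
\Big|\frac{\mathcal F(z-1)}{\mathcal F(z)}\Big|=\frac{|d+z|^{m+1}}{\xi\,|z-1|}\le\frac{2\tau}{|z-1|}.
\]
This is at most $1$, and at most $2/\sqrt5$ once $\Re z\le-\tau$. The lower segment is symmetric.

On the vertical segment, $|\mathcal F|$ increases with $|\Im z|$. This follows from \eqref{product} with $a=\frac12$, because $\Gamma(n+z)/\Gamma(z)=\prod_{l=0}^d(z+l)$ and $m\ge1$. The three segments therefore contribute at most
\[
C\tau|\mathcal F(2i\tau)|\le C\sqrt{\tau\delta}\,e^{-c\tau\delta}\cdot\delta^{-1/2}e^{2h(\tau)}.
\]
For large $K$ this is small compared with the half circle, which proves \eqref{Qest}.

Finally, $h(t_+)-h(t_-)=I_0$. So \eqref{qest}, \eqref{Qest} and \eqref{size} give
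\[
qQ\asymp\frac{e^{-I_0}}{\sigma\sqrt\delta}\asymp I_0'\,I_0^{-1/2}e^{-I_0}\qquad\text{whenever }I_0\ge K.
\]
Integrating as in \eqref{finish} yields $T\asymp e^{-I_0}/(1+\sqrt{I_0})$ in this range. Where $I_0\le K$, monotonicity gives $T\asymp1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{as}]
We begin with upward deviations. Suppose $m\le6n$, and take $x=e^\varepsilon u_m$ with $0<\varepsilon\le1$. In the notation of Step~7, $y-y_*=\Delta\coloneqq\varepsilon+m\log\frac n{n-1}$. The substitution $t=t_*v$ gives
\[
I_0=\frac pm\int_0^\infty[\Delta-\chi(v)]_+dv,\qquad\chi(v)=\int_1^v\frac{m(u-1)}{u(m+u)}\,du.
\]
The function $\chi$ lies between $\log\frac{(1+v)^2}{4v}$ and $v-1-\log v$. Near $v=1$ it equals $\frac m{2(m+1)}(v-1)^2+O(|v-1|^3)$. Hence $I_0\asymp\Delta^{3/2}n/m$, and Theorem~\ref{tail} gives
\begin{equation}\label{moderate}
c\,e^{-C\varepsilon^{3/2}n/m}\le\P\big(s_1^2(\bW)>e^\varepsilon u_m\big)\le C\,e^{-c\varepsilon^{3/2}n/m}.
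\end{equation}
The same expansion shows that, as $\Delta\to0$ and uniformly in $m$,
\[
I_0=(1+o(1))\,\frac{2(n-1)\sqrt{2(m+1)}}{3m^{3/2}}\,\Delta^{3/2}.
\]

Put $\varepsilon_n=m(2(m+1))^{-1/3}(\frac{3\log n}{2n})^{2/3}$. If $m=o(n/\log n)$, then $\varepsilon_n\to0$ and $m/n=o(\varepsilon_n)$. For each fixed $a>0$ we obtain
\[
\P\big(s_1^2(\bW)>(1+a\varepsilon_n)u_m\big)=n^{-a^{3/2}+o(1)}.
\]
The two Borel--Cantelli lemmas now prove (ii).

For necessity in (i), suppose that \eqref{cond} fails. If $m>6n$, then
\[
\P\big(s_1^2(\bW)\ge u_m/2\big)\le2\,\E\operatorname{tr}(\bW\bW^\top)/u_m=2n/u_m\le\tfrac13.
\]
Together with \eqref{moderate}, this shows that $\sum_n\P(|\log(s_1^2(\bW)/u_m)|>\varepsilon)=\infty$ for small $\varepsilon$. Under independence, infinitely many of these events occur almost surely.

Now assume \eqref{cond}, so that $N\coloneqq n/m\to\infty$. By \eqref{moderate}, $\varlimsup s_1^2(\bW)/u_m\le1$ almost surely. It remains to bound the lower limit. Put $x_j=s_j^2(\bW)/u_m$, $\Pi(z)=\prod_j(1+zx_j)$ and
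\[
\zeta_m(w)=\frac{u_m}m\,w\Big(1-\frac wm\Big)^{-(m+1)},\qquad\zeta_\infty(w)=\lim_{m\to\infty}\zeta_m(w)=we^{1+w}.
\]
For $1\le m\le\infty$, we have $\zeta_m'>0$ on $(-1,m)$, $\zeta_m(-1)=-1$ and $\zeta_m'(-1)=0$. Given $z\in(0,1)$, let $w=\zeta_m^{-1}(z)\le1/e$ and
\[
\Lambda_m(z)=\int_0^w\log\frac z{\zeta_m(v)}\,dv,\qquad\text{so that}\quad z\Lambda_m'(z)=\zeta_m^{-1}(z).
\]

By the Cauchy--Binet formula,
\[
\E\,\Pi(z)=\sum_{r=0}^n\frac{(n^{\underline r})^{m+1}}{r!}\Big(\frac z{u_mn^m}\Big)^r=1+\sum_{r=1}^n\frac{zn}{u_mr}\prod_{l=1}^{r-1}\frac z{\zeta_m(l/N)}.
\]
Since $\zeta_m$ is increasing, each term is at most $Ne^{N\Lambda_m(z)}$. For $r\ge N$, successive terms have ratio at most $1/e$. Hence $\E\,\Pi(z)\le CN^2e^{N\Lambda_m(z)}$.

Next, let $g$ be an independent standard Gaussian vector. Then $\E\,\Pi(z)^{-1/2}=\E\exp(-z\|\bW g\|^2/(2u_m))$. The variable $\|\bW g\|^2$ has the law of $n\prod_{i=0}^m(2\gamma_i/n)$, with independent $\gamma_i\sim\mathrm{Gamma}(n/2)$. Apply $e^{-v}\le(a/e)^av^{-a}$ with $a=Nw/2$, and use $\psi(s)=\log s+O(1/s)$. This gives
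\begin{align*}
\log\E\,\Pi(z)^{-1/2}&\le a\log\frac{2au_m}{ezn}-(m+1)\int_0^a\log\Big(1-\frac{2u}n\Big)du+O(1)\\
&=-\tfrac12N\Lambda_m(z)+O(1).
\end{align*}
By Markov's inequality, the two bounds imply
\[
\P\big(|N^{-1}\log\Pi(z)-\Lambda_m(z)|>\varepsilon\big)\le CN^2e^{-\varepsilon N/2},
\]
which is summable by \eqref{cond}. So, almost surely, $N^{-1}\log\Pi(z)-\Lambda_{m_n}(z)\to0$ for every rational $z\in(0,1)$.

Work on this event, and suppose that $x_1\le\rho<1$ along a subsequence. We may assume that $m_n$ converges along it to some $\bar m\le\infty$. We have $\sum_jx_j\le3\log\Pi(\frac12)=O(N)$. The analytic functions $N^{-1}\sum_j\log(1+zx_j)$ are therefore locally bounded on the disc $|z|<1/\rho$. By Montel's theorem, a subsequence converges to an analytic function $\Lambda$ on this disc, and $\Lambda=\Lambda_{\bar m}$ on $(0,1)$.

By analyticity, $z\Lambda'(z)=\zeta_{\bar m}^{-1}(z)$ on all of $(-1,1)$. The derivative of the right side tends to infinity as $z\downarrow-1$, whereas $-1$ is an interior point of the disc. This contradiction shows that $\varliminf s_1^2(\bW)/u_m\ge1$ almost surely.
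\end{proof}

\begin{thebibliography}{BCE+25}

\bibitem[AIK13]{AIK13} G. Akemann, J. R. Ipsen and M. Kieburg. Products of rectangular random matrices: singular values and progressive scattering. \emph{Phys. Rev. E} 88 (2013).

\bibitem[BCE+25]{BCE25} Z. Bao, G. Cipolloni, L. Erd\H{o}s, J. Henheik and O. Kolupaiev. Law of fractional logarithm for random matrices. arXiv:2503.18922.

\bibitem[Bar08]{Bar08} E. W. Barnes. A new development of the theory of the hypergeometric functions. \emph{Proc. London Math. Soc.} 6 (1908).

\bibitem[BS21]{BS21} S. Berezin and E. Strahov. Gap probability for products of random matrices in the critical regime. arXiv:2107.06169.

\bibitem[Duf10]{Duf10} D. Dufresne. G distributions and the beta-gamma algebra. \emph{Electron. J. Probab.} 15 (2010).

\bibitem[Gem80]{Gem80} S. Geman. A limit theorem for the norm of random matrices. \emph{Ann. Probab.} 8 (1980).

\bibitem[GHR26]{GHR26} A. Guionnet, J. Husson and J. Reker. Large deviations for the largest eigenvalue of a polynomial in Gaussian matrices. arXiv:2610.25353.

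\bibitem[HP21]{HP21} B. Hanin and G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. \emph{Geom. Funct. Anal.} 31 (2021).

\bibitem[KLS10]{KLS10} R. Koekoek, P. A. Lesky and R. F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[Kur23]{Kur23} S. Kuriki. Expected Euler characteristic method for the largest eigenvalue: (skew-)orthogonal polynomial approach. arXiv:2308.08228.

\bibitem[LWW23]{LWW23} D.-Z. Liu, D. Wang and Y. Wang. Lyapunov exponent, universality and phase transition for products of random matrices. \emph{Comm. Math. Phys.} 399 (2023).

\bibitem[LWZ16]{LWZ16} D.-Z. Liu, D. Wang and L. Zhang. Bulk and soft-edge universality for singular values of products of Ginibre random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016).

\bibitem[LZ26]{LZ26} D.-Z. Liu and G. Zou. GOE edge universality for products of real Ginibre matrices. arXiv:2612.38259.

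\bibitem[MV09]{MV09} S. N. Majumdar and M. Vergassola. Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices. \emph{Phys. Rev. Lett.} 102 (2009).

\bibitem[MP22]{MP22} P. Mergny and M. Potters. Right large deviation principle for the top eigenvalue of the sum or product of invariant random matrices. arXiv:2201.11836.

\bibitem[NN24]{NN24} T. Nait Saada and A. Naderi. A simple proof of almost sure convergence for the largest singular value of a product of Gaussian matrices. arXiv:2409.20180.

\bibitem[Neu14]{Neu14} T. Neuschel. Plancherel--Rotach formulae for average characteristic polynomials of products of Ginibre random matrices and the Fuss--Catalan distribution. \emph{Random Matrices Theory Appl.} 3 (2014).

\bibitem[PZ17]{PZ17} E. Paquette and O. Zeitouni. Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. \emph{Ann. Probab.} 45 (2017).

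\bibitem[P\.Z11]{PZ11} K. A. Penson and K. \.Zyczkowski. Product of Ginibre matrices: Fuss--Catalan and Raney distributions. \emph{Phys. Rev. E} 83 (2011).

\bibitem[Roy14]{Roy14} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48 (2014).

\bibitem[Sch05]{Sch05} H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131 (2005).

\bibitem[SS05]{SS05} A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118 (2005).

\bibitem[Wil80]{Wil80} J. A. Wilson. Some hypergeometric orthogonal polynomials. \emph{SIAM J. Math. Anal.} 11 (1980).

\bibitem[Zud03]{Zud03} W. Zudilin. Well-poised hypergeometric service for diophantine problems of zeta values. \emph{J. Th\'eor. Nombres Bordeaux} 15 (2003).

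\end{thebibliography}
\end{document}
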